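# The Critical Dimension of Compressed Simulation-Based Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Wieck-Sosa and Shalizi (2026) prove that the posterior given time-averaged random Fourier features is consistent when $p<\beta q$, where $p$ is the number of parameters and the physical dependence of the data decays like $j^{-\beta}$ in $L^q$. We ask whether the memory of a simulator really limits the number of parameters that can be learned from its sketch. It does, and the exact limit is $p_*=(2\beta-1)q$. For $p\le p_*$ the posterior is consistent at every parameter, while for every $p>p_*$ there is a stationary model in which it abandons the truth, although the sketch yields a uniformly $\sqrt n$-consistent estimator. Above the limit, the largest possible Hausdorff dimension of the set of failures is $p-p_*$ for the full-data posterior and $p-p_*+1$ for the sketch posterior. In the worst case, compression therefore costs exactly one dimension.

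## 1 Introduction

A simulator with parameter $\theta\in\Theta\subset\mathbb R^p$ produces a time series $X_1,\dots,X_n$. Wieck-Sosa and Shalizi (2026), henceforth WS, compress the series to a time-average $S_n$ of $k\ge 2p+1$ random Fourier features. They then train a neural network to approximate the posterior of $\theta$ given $S_n$.

Their consistency theorem has one hypothesis that ties the parameter space to the dynamics. If resampling the noise from $j$ steps ago moves the present observation by $O(j^{-\beta})$ in $L^q$, they require $p<\beta q$. Identifiability does not need this condition. Nor does the consistency of the estimator that matches $S_n$ to its mean. One might therefore expect a better proof to remove it.

We show that the condition can be relaxed but not removed. The critical dimension is
$$p_*=(2\beta-1)q .$$
For example, when $\beta=3$ and $q=4$, WS cover $p\le 11$. Consistency in fact holds through $p=20$ and can fail at $p=21$. We also determine how large the set of failures can be, with and without compression.

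**Table 1.** Worst-case set of true parameters at which the posterior is inconsistent.

| Posterior given | $p\le p_*$ | $p>p_*$ |
|---|---|---|
| Full data | empty | Hausdorff dimension $p-p_*$ |
| Sketch | empty | Hausdorff dimension $p-p_*+1$ |

### 1.1 Related Work

**Posteriors given summaries.** The closest result is Theorem 2 of WS. We reuse their change of measure on a ball of radius $n^{-1/2}$, which follows the testing approach of Schwartz (1965). Marin et al. (2014, Corollary 1) and Frazier et al. (2018, Theorem 2) also require a polynomial tail exponent of the summary to exceed a parameter dimension. All of these conditions are stated as sufficient ones.

**Exceptional sets.** By Doob (1949), an identifiable model has a consistent posterior outside a prior-null set. Barron et al. (1999) give an infinite-dimensional example of failure. Bariletto and Walker (2025) ask, for iid density estimation, whether the failures are small in a prior-free sense. For dependent data, Shalizi (2009) relates posterior concentration to divergence rates, and Shields (1993) shows that such a rate can vanish between different ergodic processes. We know of no earlier sharp dimension bounds for the set of failures.

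**Deviation inequalities.** We use the dependence measure of Wu (2005) and a finite-memory approximation in the style of Liu et al. (2013). For bounded features, optimizing the moment order in the Nagaev inequality of Wu and Wu (2016) gives large deviation exponents approaching $(2\beta q-1)/3$. In the example above, this would reach only $p=15$. We obtain the optimal exponent, $\beta q-q/2$. Dedecker et al. (2018) prove sharp polynomial bounds under a different hypothesis, a mixing rate for Markov chains. At $p=p_*$ we use entropy to gain a logarithm on rare events, an idea familiar from Talagrand (1994) and Falik and Samorodnitsky (2007).

## 2 Methods and Main Ideas

**Notation.** We write $P_\theta$ and $\mathbb E_\theta$ for probability and expectation at $\theta$, and $P_{\theta,n}$ for the law of $X_{1:n}$. The joint law of $\theta\sim\pi$ and the data is $\mathbb P$, and $\Pi(\cdot\mid T)$ is the posterior given a statistic $T$. Set $[x]_0^1=\min\{1,\max\{0,x\}\}$. Hausdorff dimension is denoted by $\dim$. Positive constants $c,C$ may change between lines but never depend on $n$.

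### 2.1 Sketches and Failure Sets

Fix a lag order $m\ge0$. Draw features $\varphi_i(x)=\cos(\Omega_i\cdot x+\alpha_i)$, $i\le k$, on $\mathbb R^{(m+1)d}$, with independent standard Gaussian frequencies and uniform phases. We condition on this draw. The sketch is
$$S_n=\frac1{n-m}\sum_{t=m+1}^n\varphi(X_{t-m:t}).$$
The *failure set* of the sketch posterior is
$$\mathcal F^S=\big\{\theta_0:\ \mathbb E_{\theta_0}\Pi(\|\theta-\theta_0\|>\epsilon\mid S_n)\not\to0\text{ for some }\epsilon>0\big\}.$$
Define $\mathcal F^X$ in the same way, with $X_{1:n}$ in place of $S_n$.

### 2.2 Imitation

The parameters within $n^{-1/2}$ of $\theta_0$ have prior mass of order $n^{-p/2}$. Distant parameters have mass of order one. With polynomial memory, a distant parameter can imitate $\theta_0$ throughout the sample with probability about $n^{-p_*/2}$. When $p>p_*$, imitation can be the more probable explanation of the data.

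There is enough of this probability to overwhelm about $n^{(p-p_*)/2}$ balls of radius $n^{-1/2}$, which suggests the dimension $p-p_*$. The extra dimension arises because a sketch forgets its own past. As $n$ doubles, the running average of one imitating path can travel along a curve. It then passes for a different parameter at each point of that curve.

## 3 Theory

### 3.1 Noise Inputs

Let $(\varepsilon_s)_{s\in\mathbb Z}$ be iid. The sample of size $n$ is generated as
$$X_t=G_t^{(n)}(\varepsilon_t,\varepsilon_{t-1},\dots;\theta),\qquad t\le n .$$
For a function $Y$ of the noise, $Y^{[s]}$ denotes its value after $\varepsilon_s$ is replaced by an independent copy.

### 3.2 Assumptions

**Assumption 1 (identification).** $\Theta$ is a compact box with nonempty interior. There is a map $\Phi$, real analytic near $\Theta$ and injective on $\Theta$, with $\sup_\theta\|\mathbb E_\theta S_n-\Phi(\theta)\|\to0$.

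**Assumption 2 (memory).** For some $\beta>2$, $q>2$ and $\Psi<\infty$, uniformly in $n,t,\theta$ and $j\ge0$,
$$\|X_t\|_{L^q}\le\Psi,\qquad \|X_t-X_t^{[t-j]}\|_{L^q}\le\Psi (j\vee1)^{-\beta}.$$

**Assumption 3 (regularity).** The prior density $\pi$ is continuous and positive on $\Theta$. Each $\theta_0$ has a neighborhood in $\Theta$ on which $D_{\rm KL}(P_{\theta_0,n}\|P_{\theta,n})\le C(\theta_0)\,n\|\theta-\theta_0\|^2$ for all $n$.

These three assumptions follow from Assumptions 1–8 of WS with the requirement $\beta q>p$ deleted. To compare different sample sizes, and to obtain rates, we use one more. It holds for every stationary model.

**Assumption 4 (a single process).** The maps $G_t^{(n)}$ do not depend on $n$, and $\sup_\theta\|\mathbb E_\theta S_n-\Phi(\theta)\|=O(n^{-1/2})$.

### 3.3 Results

We first bound the probability of imitation.

**Proposition 1.** *Under Assumption 2:*

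*(a) $\sup_\theta\mathbb E_\theta\|S_n-\mathbb E_\theta S_n\|^{p_*}=O(n^{-p_*/2})$.*

*(b) For every $x>0$, $\ \sup_\theta P_\theta(\|S_n-\mathbb E_\theta S_n\|>x)=O\big(n^{-p_*/2}(\log n)^{-q/2}\big)$.*

This gives consistency up to and including the critical dimension.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) If $p\le p_*$, then $\mathcal F^S=\mathcal F^X=\emptyset$.*

*(b) Suppose that $p<p_*$, that Assumption 4 holds, and that the Jacobian of $\Phi$ has rank $p$ at $\theta_0$. Then, for every $M_n\to\infty$,*
$$\mathbb E_{\theta_0}\Pi\big(\|\theta-\theta_0\|>M_n/\sqrt n\mid S_n\big)\to0 .$$

Above the critical dimension, failures are confined to a small set.

**Theorem 2.** *If Assumptions 1–4 hold and $p>p_*$, then*
$$\dim\mathcal F^X\le p-p_*,\qquad \dim\mathcal F^S\le p-p_*+1 .$$

One construction shows that the threshold and both bounds are exact.

**Theorem 3.** *Let $\beta>2$ and $q>2$, and let $p>p_*$ be an integer. There is a model of bounded, real-valued, stationary sequences with the following properties. For the uniform prior, $m=0$, and almost every draw of any number $k\ge2p+1$ of features, Assumptions 1–4 hold and*
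$$\dim\mathcal F^X=p-p_*,\qquad \dim\mathcal F^S=p-p_*+1 .$$
*Moreover, the data are iid for all parameters in a relatively open set $V\subset\Theta$, and there are interior points $\theta_0$ of $V$ at which*
$$\mathbb E_{\theta_0}\Pi(V\mid S_n)\to0\quad\text{and}\quad\mathbb E_{\theta_0}\Pi(V\mid X_{1:n})\to0 .$$

These conclusions pass to a neural estimate $\hat\Pi_{n,B}$ trained on $B$ simulations.

**Corollary 1.** *Let Assumptions 1–3 hold. Suppose, as in Assumption 9 of WS, that the expected total variation distance between $\hat\Pi_{n,B}$ and $\Pi(\cdot\mid S_n)$ vanishes as $B\to\infty$, for each $n$ and $\theta_0$. Then, for each $\theta_0$ and all sufficiently fast-growing budgets $B_n$,*
$$\mathbb E\,W_1(\hat\Pi_{n,B_n},\delta_{\theta_0})\to0\iff\theta_0\notin\mathcal F^S .$$

## 4 The Extremal Example

We now define the model of Theorem 3. Let $\Theta=[-1,3]\times[0,1]^{p-1}$ and $V=\{\theta\in\Theta:\theta_1<1\}$.

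**Emission densities.** For $\|\mu\|_\infty\le7$, define a density on $[0,2p)$ by
$$f_\mu=\frac{1+\mu_r/14}{2p}\ \text{ on }[2r-2,2r-1),\qquad f_\mu=\frac{1-\mu_r/14}{2p}\ \text{ on }[2r-1,2r),$$
for $r=1,\dots,p$. This density is affine in $\mu$ and at least $1/(4p)$.

**Targets.** Take positive numbers $s_v$ increasing strictly to $(p-p_*)/(p-1)$, which is less than one. Let $\mathcal C_v\subset[1/3,2/3]$ be a central Cantor set of dimension $s_v$, with natural probability measure $\nu_v$. Let $F$ be the quantile function of $\frac12(\mathrm{Leb}+\sum_{v\ge1}2^{-v}\nu_v)$ on $[0,1]$. Then $F$ is 2-Lipschitz, and
$$\mathrm{Leb}\{x:|F(x)-y|\le\rho\}\ge c_v\rho^{s_v}\qquad(y\in\mathcal C_v,\ 0<\rho\le1).\tag{1}$$

**Latent process.** The input $\varepsilon_t$ encodes a uniform variable $\xi_t$ and standard Gaussians $\zeta_{i,t},\zeta'_{i,t}$ for $i\ge4$, all independent. At scale $i$, put $N_i=2^i$, $L_i=i2^i$ and $u_i=(p_*\log L_i)^{1/2}$. Define
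$$W_{i,t}=L_i^{-1/2}\sum_{j=0}^{L_i-1}\zeta_{i,t-j},\qquad R_{i,t}=\operatorname{sign}(W_{i,t})\,\big[|W_{i,t}|-u_i\big]_0^1,$$
$$U_{i,t}=\Big[N_i^{-1/2}\sum_{j=0}^{N_i-1}\zeta'_{i,t-j}\Big]_0^1,\qquad w_{i,t}=R_{i,t}\prod_{i'>i}(1-|R_{i',t}|).$$
Thus $R_{i,t}$ is a rarely active switch, and the weights $w_{i,t}$ give priority to larger scales.

**Data generating process.** Set
$$\tau_{i,t}(\theta)=\big(U_{i,t}-U_{i,t-N_i},\,F(\theta_2),\dots,F(\theta_p)\big),$$
$$\mu_t(\theta)=\theta+[\theta_1-1]_0^1\sum_{i\ge4}w_{i,t}\big(\tau_{i,t}(\theta)-\theta\big).$$
The observation $X_t$ is the $\xi_t$-quantile of $f_{\mu_t(\theta)}$.

**Interpretation.** The marginal density of $X_t$ is exactly $f_\theta$, so $\Phi$ is affine. By Proposition 1(a), inverting $\Phi$ by least squares estimates $\theta$ at rate $n^{-1/2}$, uniformly over $\Theta$.

Now let $\mathcal C=\bigcup_v\mathcal C_v^{\,p-1}$. Appendix E shows that both posteriors fail on $\{0\}\times\mathcal C$. The sketch posterior also fails on $[1/3,1/2]\times\mathcal C$. There, a pulse of total size $N_i$ makes the running mean of the first coordinate equal to $N_i/n$, which sweeps across the interval as $n$ grows. By Theorem 2, the parameters at which the full posterior succeeds and the sketch posterior fails form a set of dimension $p-p_*+1$.

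## 5 Conclusion and Future Work

The link between memory and parameter dimension in WS reflects a real obstruction, located at $p_*=(2\beta-1)q$. In our example, neither more features nor more simulations remove it. Conditioning less precisely can remove it: approximate Bayesian computation with a slowly vanishing tolerance is consistent without a dimension restriction (Frazier et al., 2018, Theorem 1).

These are worst-case results. Models with geometrically decaying memory satisfy Assumption 2 for every $\beta$ and face no restriction. In our example, the failures that supply the extra dimension are established along a sparse sequence of sample sizes depending on $\theta_0$. We have not determined the contraction rate at $p=p_*$, or the size of the failure set without Assumption 4.

## Appendix A. Preliminaries

**Lemma 1.** *If $D_{\rm KL}(P\|Q)\le C$ and $P(E)\ge\gamma>0$, then $Q(E)\ge e^{-(C+\log2)/\gamma}$.*

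*Proof.* Data processing for the indicator of $E$ gives $P(E)\log(1/Q(E))\le C+\log2$. ∎

Under Assumption 3, it follows that $P_{\theta_0,n}$ is absolutely continuous with respect to the prior predictive law. The failure sets therefore do not depend on the version of the posterior.

**Lemma 2.** *Let $g\in[0,1]$ be a function of countably many independent variables, with $P(g>0)\le\eta\le1/2$. Put $D_s=g-g^{[s]}$. For $q>2$ and $\lambda>0$,*
$$\log\frac1{2\eta}\ \mathbb Eg^q\le\lambda+2q^2\sum_s\mathbb E[g^{q-2}D_s^2]+2^q\log(1+1/\lambda)\sum_s\mathbb E|D_s|^q .$$

*Proof.* Let $h=g^q+\lambda$ and $\operatorname{Ent}h=\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh$. We use two standard facts (Boucheron et al., 2013, Chapter 4).

The first is that $\operatorname{Ent}h\ge\mathbb E[hu]$ whenever $\mathbb Ee^u\le1$. Take $u=\log(1/(2\eta))$ on $\{g>0\}$ and $u=-\log2$ elsewhere. This gives
$$\operatorname{Ent}h\ge\log\frac1{2\eta}\,\mathbb Eg^q-\lambda .$$

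The second is that $\operatorname{Ent}h\le\sum_s\mathbb E\operatorname{Ent}_sh$, where $\operatorname{Ent}_s$ integrates only variable $s$. For countably many variables, condition on all but the first $J$ and let $J\to\infty$, using reverse martingale convergence and the zero-one law. Jensen's inequality bounds $\operatorname{Ent}_sh$ by the conditional covariance of $h$ and $\log h$. Hence
$$\operatorname{Ent}h\le\sum_s\mathbb E\big[(h-h^{[s]})\log(h/h^{[s]})\,1\{h>h^{[s]}\}\big].$$
It remains to check that, for $0\le z<y\le1$,
$$(y^q-z^q)\log\frac{y^q+\lambda}{z^q+\lambda}\le2q^2y^{q-2}(y-z)^2+2^q(y-z)^q\log(1+1/\lambda).$$
If $z\ge y/2$, the two factors on the left are at most $qy^{q-1}(y-z)$ and $2q(y-z)/y$. If $z<y/2$, they are at most $2^q(y-z)^q$ and $\log(1+1/\lambda)$. ∎

**Lemma 3.** *Under Assumption 1, $\dim A\le\dim\Phi(A)$ for every $A\subset\Theta$.*

*Proof.* We show that each analytic submanifold $M\subset\Theta$ is a countable union of sets on which $\Phi$ has a Lipschitz inverse. Applying this to the open faces of $\Theta$, including its interior, proves the lemma.

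Use induction on $\dim M$; the case of dimension zero is trivial. Cover $M$ by countably many connected charts. In one chart, let $D$ be the Gram determinant of the derivative of $\Phi$. This analytic function is not identically zero. Otherwise the constant rank theorem, applied at a point of maximal rank, would contradict injectivity.

Where $D\ne0$, the map $\Phi|_M$ is locally bi-Lipschitz. As in Mityagin (2015), each zero of $D$ has finite order and so lies in one of the sets $\{\partial^\alpha D=0,\ \nabla\partial^\alpha D\ne0\}$. These are countably many analytic submanifolds of lower dimension, to which the induction hypothesis applies. ∎

## Appendix B. Proof of Proposition 1

It suffices to treat one feature. Let $Y_t$ be its value at $X_{t-m:t}$ minus its mean. The feature is bounded and Lipschitz, so
$$|Y_t|\le2,\qquad\|Y_t-Y_t^{[t-j]}\|_{L^q}\le C(j\vee1)^{-\beta}.\tag{2}$$
All bounds below are uniform in $\theta$.

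**Step 1: moments.** We prove that, for every interval $I$ of times,
$$\Big\|\sum_{t\in I}Y_t\Big\|_{L^{p_*}}\le C|I|^{1/2}.\tag{3}$$
Let $Y_{t,L}=\mathbb E[Y_t\mid\varepsilon_t,\dots,\varepsilon_{t-L+1}]$. The martingale difference $Y_{t,j+1}-Y_{t,j}$ is a conditional expectation of $Y_t-Y_t^{[t-j]}$. Burkholder's inequality and (2) give
$$\|Y_t-Y_{t,L}\|_{L^q}\le C\Big(\sum_{j\ge L}j^{-2\beta}\Big)^{1/2}\le CL^{1/2-\beta}.$$
Since the variables are bounded and $p_*>q$, it follows that
$$\|Y_t-Y_{t,L}\|_{L^{p_*}}\le CL^{(1/2-\beta)q/p_*}=CL^{-1/2}.$$

For $L=1,2,4,\dots$ with $L\le|I|$, put $\Delta_{t,L}=Y_{t,2L}-Y_{t,L}$. Split $I$ into blocks of length $2L$, the last possibly shorter. The block sums of $\Delta_{t,L}$ are centered, and alternate blocks are independent. Rosenthal's inequality, applied to odd and even blocks separately, gives
$$\Big\|\sum_{t\in I}\Delta_{t,L}\Big\|_{L^{p_*}}\le C\Big(\frac{|I|}L\Big)^{1/2}L^{3/2-\beta}+C\Big(\frac{|I|}L\Big)^{1/p_*}L^{1/2}.$$
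Because $\beta>1$ and $p_*>2$, the sum over these $L$ is $O(|I|^{1/2})$.

The initial terms $Y_{t,1}$ are independent, centered and bounded, so they contribute $O(|I|^{1/2})$. The remainders $Y_t-Y_{t,L}$, at the first dyadic $L>|I|$, contribute at most $C|I|L^{-1/2}$. This proves (3), and hence part (a).

**Step 2: two separated blocks.** Fix an integer $K\ge16/x$. For large $n$, split the times into $K$ consecutive blocks whose lengths differ by at most one. Let $Z_b$ be the average of $Y_t$ over block $b$.

If at most two blocks have $|Z_b|>x/2$, the overall average has modulus at most $x/2+8/K\le x$. Among any three blocks, two are nonadjacent. It is therefore enough to bound
$$P(|Z_b|>x/2,\ |Z_{b'}|>x/2)\qquad\text{for fixed }b'\ge b+2 .$$

Let $s_0$ be the last time in block $b$, and let $\mathcal N=\sigma(\varepsilon_s:s>s_0)$. Define
$$g=\big[4|Z_{b'}|/x-1\big]_0^1,\qquad\eta=n^{-p_*/4},\qquad H=\{P(g>0\mid\mathcal N)\le\eta\}.$$
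By (3), both $P(|Z_b|>x/2)$ and $P(g>0)$ are $O(n^{-p_*/2})$. Markov's inequality then gives $P(H^c)=O(n^{-p_*/4})$. The variable $Z_b$ is independent of $\mathcal N$, and $g=1$ when $|Z_{b'}|>x/2$. Thus
$$P(|Z_b|>x/2,\ |Z_{b'}|>x/2)\le Cn^{-3p_*/4}+\Lambda,\qquad\Lambda=\mathbb E[g^q1_H].\tag{4}$$

**Step 3: the logarithm.** A whole block separates $s_0$ from block $b'$. So (2) gives $\|g-g^{[s_0-j]}\|_{L^q}\le C(n+j)^{-\beta}$ for $j\ge0$, and
$$\sum_{s\le s_0}\|g-g^{[s]}\|_{L^q}^2\le Cn^{1-2\beta},\qquad\sum_{s\le s_0}\|g-g^{[s]}\|_{L^q}^q\le Cn^{1-\beta q}.$$
On $H$, apply Lemma 2 conditionally on $\mathcal N$, with $\lambda=n^{-\beta q}$. Integrate over $H$ and use Hölder's inequality:
$$\Lambda\log n\le C\Lambda^{1-2/q}n^{1-2\beta}+Cn^{1-\beta q}\log n .$$
One of the terms on the right is at least half the left side. Therefore
$$\Lambda\le Cn^{-p_*/2}(\log n)^{-q/2}+Cn^{1-\beta q}.$$
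Since $q>2$, we have $\beta q-1>p_*/2$. Together with (4), this proves part (b). ∎

## Appendix C. Proof of Theorem 1

**Step 1: the probability needed to mislead a posterior.**

**Lemma 4.** *Let Assumptions 1–3 hold, and fix $\theta_0$ and $\gamma>0$. There is a constant $J$ with the following property for all large $n$. Let $N=n$ or, under Assumption 4, let $N$ be any integer in $[n/4,n]$. Let $T$ be a statistic of $X_{1:n}$ that determines $S_N$, and let $A\subset\Theta$ be Borel. If $\mathbb E_{\theta_0}\Pi(A\mid T)\ge3\gamma$, then*
$$\mathbb P\big(\theta\in A,\ \|S_N-\mathbb E_{\theta_0}S_N\|\le Jn^{-1/2}\big)\ge n^{-p/2}/J .\tag{5}$$

*Proof.* The hypothesis gives $P_{\theta_0}(\Pi(A\mid T)>\gamma)\ge2\gamma$. By Proposition 1(a), for a large constant $J_0$ the event
$$E=\{\Pi(A\mid T)>\gamma\}\cap\{\|S_N-\mathbb E_{\theta_0}S_N\|\le J_0n^{-1/2}\}$$
has $P_{\theta_0}(E)\ge\gamma$.

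By Assumption 3 and Lemma 1, $P_\theta(E)\ge c$ whenever $\|\theta-\theta_0\|\le n^{-1/2}$. These parameters have prior mass at least $cn^{-p/2}$, so $\mathbb P(E)\ge cn^{-p/2}$. Finally, $E$ is $T$-measurable, so
$$\mathbb P(\theta\in A,\ E)=\mathbb E[\Pi(A\mid T)1_E]\ge\gamma\,\mathbb P(E).\qquad∎$$

**Step 2: part (a).** Suppose $\theta_0$ belongs to either failure set. Then (5) holds for infinitely many $n$, with $N=n$ and $A=\{\|\theta-\theta_0\|>\epsilon\}$ for some $\epsilon>0$. By compactness and injectivity,
$$2\rho:=\inf_{\theta\in A}\|\Phi(\theta)-\Phi(\theta_0)\|>0 .\tag{6}$$
For large $n$, Assumption 1 shows that the event in (5) implies $\|S_n-\mathbb E_\theta S_n\|>\rho$. By Proposition 1(b), its probability is $o(n^{-p_*/2})$. This contradicts (5) when $p\le p_*$.

**Step 3: part (b).** The rank condition, injectivity and compactness give $\|\Phi(\theta)-\Phi(\theta_0)\|\ge c\|\theta-\theta_0\|$ on $\Theta$. Take $N=n$ and $A=\{\|\theta-\theta_0\|>M_n/\sqrt n\}$. By Assumption 4, for large $n$ the event in (5) implies $\|S_n-\mathbb E_\theta S_n\|\ge c\|\theta-\theta_0\|/2$. Proposition 1(a) bounds its probability by
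$$C\int_A\big(\sqrt n\,\|\theta-\theta_0\|\big)^{-p_*}d\theta\le Cn^{-p/2}M_n^{p-p_*}=o(n^{-p/2}).$$
Hence, for each $\gamma>0$, the hypothesis of Lemma 4 holds for only finitely many $n$. ∎

## Appendix D. Proof of Theorem 2

**Step 1: covering the imitated values.** For positive integers $J$ and $\ell$ with $\ell^2>m$, define a measure on $\mathbb R^k$ by
$$\lambda_{\ell,J}(E)=\mathbb P\big(S_{\ell^2}\in E,\ \|S_{\ell^2}-\Phi(\theta)\|>1/J\big).$$
By Proposition 1 and Assumption 1, its total mass is at most $C_J\ell^{-p_*}$. Let
$$K_{\ell,J}=\{y:\lambda_{\ell,J}(B(y,J/\ell))\ge\ell^{-p}/J\},$$
where balls are closed. Points of $K_{\ell,J}$ more than $2J/\ell$ apart have disjoint balls. Taking a maximal such family shows that $K_{\ell,J}$ is covered by $O(\ell^{p-p_*})$ balls of radius $2J/\ell$.

Let $\mathcal L$ be an infinite set of integers and let $s>0$. If $\sum_{\ell\in\mathcal L}\ell^{p-p_*-s}<\infty$, these covers show that
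$$\dim\{y:\ y\in K_{\ell,J}\text{ for infinitely many }\ell\in\mathcal L\}\le s .\tag{7}$$

**Step 2: the full data.** Let $\theta_0\in\mathcal F^X$, and take $A$ and $\rho$ as in (6). For each $n$, let $\ell$ be the largest power of two with $\ell^2\le n$. The data determine $S_{\ell^2}$, so (5) holds with $N=\ell^2$ for infinitely many $n$. For large $n$, Assumption 4 shows that the event in (5) implies
$$\|S_{\ell^2}-\Phi(\theta_0)\|\le C/\ell\quad\text{and}\quad\|S_{\ell^2}-\Phi(\theta)\|>\rho .\tag{8}$$
Thus, for some integer $J$, we have $\Phi(\theta_0)\in K_{\ell,J}$ for infinitely many powers of two.

With this choice of $\mathcal L$, (7) applies to every $s>p-p_*$. Taking the countable union over $J$ and using Lemma 3 gives $\dim\mathcal F^X\le p-p_*$.

**Step 3: the sketch.** Let $\theta_0\in\mathcal F^S$. Now (5) holds with $N=n$ for infinitely many $n$. Put $\ell=\lfloor\sqrt n\rfloor$. The features are bounded and $n-\ell^2\le2\ell$, so $\|S_n-S_{\ell^2}\|\le C/\ell$. For large $n$, the event in (5) therefore again implies (8).

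Hence, for some $J$, we have $\Phi(\theta_0)\in K_{\ell,J}$ for infinitely many integers $\ell$. This time (7) applies to every $s>p-p_*+1$. The union over $J$ and Lemma 3 finish the proof. ∎

## Appendix E. Proof of Theorem 3

**Step 1: Assumptions 1, 3 and 4.** We have $P(R_{i,t}\ne0)\le2L_i^{-p_*/2}$, so almost surely only finitely many switches are active at each time. Telescoping gives $\sum_i|w_{i,t}|\le1$. It follows that $\|\mu_t\|_\infty\le7$, and that $\theta\mapsto\mu_t(\theta)$ is Lipschitz with a deterministic constant. The process is stationary, and it is iid when $\theta\in V$.

Changing the sign of every $\zeta_{i,t}$ negates the weights and preserves the targets. Thus $\mathbb E\mu_t(\theta)=\theta$, and $X_t$ has density $f_\theta$. Its characteristic function is affine in $\theta$ and entire in the frequency, and $\theta\mapsto f_\theta$ is injective.

Theorem 1 of WS states that, for an identifiable model with jointly analytic characteristic function, almost every draw of $k\ge2p+1$ features makes $\Phi$ injective. Fix such a draw. Then $\mathbb E_\theta S_n=\Phi(\theta)$ is affine and injective, which gives Assumptions 1 and 4.

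Given all the Gaussian inputs, the observations are independent. Also $D_{\rm KL}(f_\mu\|f_{\mu'})\le C\|\mu-\mu'\|^2$, because the densities are bounded below. The law of the inputs does not depend on $\theta$, so joint convexity of the divergence gives Assumption 3.

**Step 2: Assumption 2.** Boundedness handles the moment condition and lag zero. Fix $j\ge1$, and mark by a star the result of resampling $\varepsilon_{t-j}$.

The quantiles of $f_\mu$ are uniformly Lipschitz in $\mu$. Changing one $R_{i,t}$ by $\delta$ changes the weight vector by at most $2\delta$ in $\ell^1$. Therefore
$$|X_t-X_t^*|\le C\sum_{i:L_i>j}|R_{i,t}-R_{i,t}^*|+C\sum_{i:2N_i>j}|R_{i,t}|\,N_i^{-1/2}|\zeta'_{i,t-j}-\zeta'^{*}_{i,t-j}| .\tag{9}$$

In the first sum, dropping indices,
$$|R-R^*|\le L^{-1/2}|\zeta-\zeta^*|\big(1\{|W|>u\}+1\{|W^*|>u\}\big).$$
Use $1\{W>u\}\le e^{uW-u^2}$ and integrate the other Gaussians in $W$. Since $u/\sqrt L$ is bounded over the scales,
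$$\mathbb E\big[|\zeta-\zeta^*|^q1\{W>u\}\big]\le e^{-u^2/2}\,\mathbb E\big[|\zeta-\zeta^*|^qe^{u\zeta/\sqrt L}\big]\le CL^{-p_*/2}.$$
By symmetry, $\|R-R^*\|_{L^q}\le CL^{-1/2-p_*/(2q)}=CL^{-\beta}$.

By independence, a term of the second sum has $L^q$ norm at most $CL_i^{1/2-\beta}N_i^{-1/2}\le CN_i^{-\beta}$. The scales grow geometrically, so (9) gives $\|X_t-X_t^*\|_{L^q}\le Cj^{-\beta}$.

**Step 3: long activations.** Write $N=N_i$ and $L=L_i$, and let $\mathcal G_i=\{w_{i,t}=1\text{ for }1\le t\le3N\}$. We claim that
$$P(\mathcal G_i)\ge N^{-p_*/2-o(1)}\qquad(i\to\infty).\tag{10}$$
For $1\le t\le3N$,
$$\sqrt L\,W_{i,t}=\sum_{s=3N-L+1}^0\zeta_{i,s}+\sum_{s=t-L+1}^{3N-L}\zeta_{i,s}+\sum_{s=1}^t\zeta_{i,s}.$$
The first sum is Gaussian with variance $L(1-3/i)$. It exceeds $(u_i+2)\sqrt L$ with probability $e^{-(1+o(1))u_i^2/2}=N^{-p_*/2-o(1)}$.

By Kolmogorov's inequality, the other two sums stay within $\sqrt L/2$ of zero for all these $t$ with probability at least $1-24/i$. All larger scales are inactive at these times with probability at least $1-6N\sum_{i'>i}L_{i'}^{-p_*/2}$, which tends to one. The three events are independent and together imply $\mathcal G_i$. This proves (10).

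Next consider two events, each independent of $\mathcal G_i$:
$$\mathcal U_i^0=\{U_{i,t}=0\text{ for }-N<t\le3N\},$$
$$\mathcal U_i^1=\{U_{i,t}=0\text{ for }-N<t\le0,\quad U_{i,t}=1\text{ for }N<t\le3N\}.$$
Both have probability bounded away from zero for large $i$. To see this, let $b$ be the rescaled partial-sum path of $\zeta'_i$ on $[-2,3]$, so that $U_{i,t}=[b(t/N)-b(t/N-1)]_0^1$.

The first event holds if $b(s)-b(s-1)<0$ on $[-1,3]$. The second holds if this increment is negative on $[-1,0]$ and exceeds one on $[1,3]$. These are open conditions, satisfied by $-s$ and $2|s|$ respectively, and they are unaffected by adding constants. Donsker's theorem and the full support of Wiener measure give the lower bounds.

**Step 4: imitation events.** Fix $v$ and $y\in\mathcal C_v^{\,p-1}$. There are two cases.

* *Case 0.* Let $\theta_0=(0,y)$. For every large $n$, choose $i$ with $N_i\le n<2N_i$. Let $T_n$ be either $S_n$ or $X_{1:n}$.
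* *Case 1.* Let $\theta_0=(z,y)$ with $z\in[1/3,1/2]$. Restrict to the sample sizes $n=\lfloor N_i/z\rfloor\in[2N_i,3N_i]$, and let $T_n=S_n$.

In Case $e\in\{0,1\}$, define
$$I_n=\Big\{\theta_1\ge2,\ \max_{2\le r\le p}|F(\theta_r)-\theta_{0,r}|\le n^{-1/2}\Big\}\cap\mathcal G_i\cap\mathcal U_i^e .$$
By (1), (10) and $(p-1)s_v+p_*<p$, there is $\kappa>0$ such that, for large $n$,
$$\mathbb P(I_n)\ge n^{-p/2+\kappa}.\tag{11}$$

On $I_n$ we have $\mu_t=\tau_{i,t}(\theta)$ for all $t\le n$. In Case 0, every $\mu_t$ is within $Cn^{-1/2}$ of $\theta_0$. In Case 1, the first coordinates telescope:
$$\sum_{t=1}^n(U_{i,t}-U_{i,t-N})=\sum_{t=n-N+1}^nU_{i,t}-\sum_{t=1-N}^0U_{i,t}=N .$$
Since $N/n=z+O(1/n)$, the average $\bar\mu=n^{-1}\sum_{t\le n}\mu_t$ is within $Cn^{-1/2}$ of $\theta_0$.

**Step 5: imitation is not detectable.** We show that, for each $\gamma>0$, there is $c>0$ such that, for large $n$ and every $T_n$-measurable event $E$,
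$$P_{\theta_0}(E)\ge\gamma\ \Longrightarrow\ \mathbb P(E\mid I_n)\ge c .\tag{12}$$
Condition on $\theta$ and the Gaussian inputs, at any point of $I_n$. The data then have law $Q=\bigotimes_{t\le n}f_{\mu_t}$, whereas $P_{\theta_0,n}=f_{\theta_0}^{\otimes n}$. It suffices to bound $Q(E)$ from below, uniformly over these laws. In Case 0, the divergence $D_{\rm KL}(P_{\theta_0,n}\|Q)$ is bounded, and Lemma 1 applies.

In Case 1, let $Z$ be the vector of counts in the $2p$ unit cells. Under either law, the fractional parts of the observations are iid uniform given their cells. Because $m=0$, the event $E$ is permutation invariant. Its conditional probability given $Z$ is therefore the same under both laws.

Let $\mathcal Z$ be the set of count vectors within $M\sqrt n$ of $\mathbb E_{\theta_0}Z$. Choose the constant $M$ so that $P_{\theta_0}(Z\notin\mathcal Z)\le\gamma/2$. By Stirling's formula, $P_{\theta_0}(Z=a)\le Cn^{-(2p-1)/2}$ for $a\in\mathcal Z$.

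Under $Q$, every cell has probability at least $1/(4p)$ at every time. We may thus generate each cell by tossing a fair coin, drawing uniformly on heads and from a residual law on tails. Write $Z=Z^{\rm h}+Z^{\rm t}$ accordingly.

By Chebyshev's inequality, $\|Z^{\rm t}-\mathbb E_QZ^{\rm t}\|\le\sqrt{2n}$ with probability at least $1/2$. Step 4 gives $\mathbb E_QZ=\mathbb E_{\theta_0}Z+O(\sqrt n)$. On the Chebyshev event, for $a\in\mathcal Z$, each entry of $a-Z^{\rm t}$ is therefore $n/(4p)+O(\sqrt n)$. These entries sum to the number of heads.

Given the coins and $Z^{\rm t}$, the vector $Z^{\rm h}$ is uniform multinomial. Stirling's formula now yields
$$Q(Z=a)\ge cn^{-(2p-1)/2}\ge c'P_{\theta_0}(Z=a)\qquad(a\in\mathcal Z).$$
Hence $Q(E)\ge c'\gamma/2$, which proves (12).

**Step 6: the posterior leaves $V$.** Let $A_n=\{\|S_n-\Phi(\theta_0)\|\le n^{-1/2}\log n\}$, so that $P_{\theta_0}(A_n)\to1$.

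Since $\Phi$ is affine and injective, the parameters with $\|\Phi(\theta)-\Phi(\theta_0)\|\le2n^{-1/2}\log n$ have prior mass $O(n^{-p/2}\log^pn)$. For all other $\theta\in V$, the data are iid, and Hoeffding's inequality gives $P_\theta(A_n)\le Ce^{-c\log^2n}$.

Fix $\gamma>0$ and put $E_n=A_n\cap\{\Pi(V\mid T_n)>\gamma\}$. This event is $T_n$-measurable, so
$$\gamma\,\mathbb P(E_n)\le\mathbb P(\theta\in V,\ A_n)\le Cn^{-p/2}\log^pn .$$
By (11), $\mathbb P(E_n\mid I_n)\to0$. By (12), $P_{\theta_0}(E_n)<\gamma$ eventually. Thus $\limsup\mathbb E_{\theta_0}\Pi(V\mid T_n)\le2\gamma$. Since $\gamma$ is arbitrary,
$$\mathbb E_{\theta_0}\Pi(V\mid T_n)\to0 ,$$
along all $n$ in Case 0 and along the chosen sample sizes in Case 1.

In both cases $\theta_0$ is interior to $V$. Therefore, for every $v$,
$$\{0\}\times\mathcal C_v^{\,p-1}\subset\mathcal F^X\cap\mathcal F^S,\qquad[1/3,1/2]\times\mathcal C_v^{\,p-1}\subset\mathcal F^S .$$
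These sets have dimensions $(p-1)s_v$ and $1+(p-1)s_v$. Letting $v\to\infty$ gives the lower bounds $p-p_*$ and $p-p_*+1$. Theorem 2 supplies the matching upper bounds. ∎

## Appendix F. Proof of Corollary 1

Fix $\theta_0$. For each $n$, choose $B_n^0$ so that the expected total variation error is at most $1/n$ for all $B\ge B_n^0$. Since $\Theta$ is bounded, any budgets $B_n\ge B_n^0$ satisfy
$$\mathbb E\,W_1(\hat\Pi_{n,B_n},\delta_{\theta_0})=\mathbb E_{\theta_0}\int\|\theta-\theta_0\|\,\Pi(d\theta\mid S_n)+O(1/n).$$
By Markov's inequality in one direction, and boundedness of $\Theta$ in the other, the right side tends to zero exactly when $\theta_0\notin\mathcal F^S$. ∎
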